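# A Short Analysis of a Second-Order Corrector Interior-Point Algorithm for $P_*(\kappa)$-LCP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kheirfam and Chitsaz proved that their second-order corrector algorithm for $P_*(\kappa)$-linear complementarity problems needs $O((1+\kappa)^3\sqrt nL)$ iterations. Their algorithm starts at a strictly feasible point in the Ai–Zhang wide neighborhood and chooses its two step lengths to minimize the complementarity gap in that neighborhood. We give a short, self-contained proof of their theorem. Its main device is to measure the centrality of the new point against the old target, so that no lower estimate of the new gap is needed. For the same algorithm, the proof gives the better bound $O((1+\kappa)\sqrt nL)$, for any fixed neighborhood and centering parameters in $(0,1)$.

*2020 Mathematics Subject Classification.* Primary 90C51; Secondary 90C33.

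*Keywords.* Linear complementarity problem, $P_*(\kappa)$-matrix, second-order corrector, wide neighborhood, iteration complexity.

## 1. Introduction

Given $M\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem (LCP) asks for vectors $x,s\in R^n$ with

$$s=Mx+q,\qquad xs=0,\qquad x,s\ge 0. \tag{1}$$

For $\kappa\ge0$, following Kojima et al. [5], we call $M$ a $P_*(\kappa)$-matrix if

$$(1+4\kappa)\sum_{i:\,u_iv_i>0}u_iv_i+\sum_{i:\,u_iv_i<0}u_iv_i\ \ge\ 0\qquad\text{whenever } v=Mu. \tag{2}$$

The case $\kappa=0$ is the monotone LCP, which covers linear and convex quadratic programming.

Miao [9] obtained the iteration bound $O((1+\kappa)\sqrt nL)$ for $P_*(\kappa)$-LCP by extending the predictor-corrector method of Mizuno, Todd and Ye [10]. Here $L$ is the logarithm of the factor by which the complementarity gap is to be reduced. Ai and Zhang [1] reached the bound $O(\sqrt nL)$ for monotone problems in a wide neighborhood of the central path. They split the Newton direction into two parts and gave these parts step lengths whose ratio is of order $\sqrt n$. Liu and Liu [6] added a second-order corrector to this method for linear programming. Potra [11] gave three algorithms in the Ai–Zhang neighborhood that do not use $\kappa$ and need $O((1+\kappa)\sqrt nL)$ iterations. Recently, Ma, Végh and Vladu [8] gave a simple analysis of a short-step method in a narrow neighborhood, and also obtained the bound $O(n^{9/8}\sqrt{1+\kappa}\,L)$. For higher-order methods in the classical wide neighborhood, see Liu and Potra [7].

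Kheirfam and Chitsaz [4] carried the algorithm of [6] over to $P_*(\kappa)$-LCP. Let $\alpha\in(0,1)$ be the neighborhood parameter and $\tau\in(0,\frac12]$ the centering parameter. Their main result [4, Theorem 3.9] says that the algorithm is well defined, that its iterates remain in the Ai–Zhang neighborhood, and that the normalized gaps satisfy

$$\mu_{k+1}\le(1-\delta_0)\mu_k,\qquad \delta_0=\frac{\sqrt{\tau\alpha}\,(1-\alpha)(1-\tau)^4}{4(5\sqrt2\kappa+4)\big(1+\frac1{\sqrt8}+\kappa\big)^2\sqrt n}. \tag{3}$$

Their proof uses eight lemmas, three of which are taken from other papers.

We prove this theorem from (2) alone. For the same algorithm, started in the same neighborhood, and for all $\alpha,\tau\in(0,1)$, we replace $\delta_0$ by the larger number

$$\delta=\frac{(1-\tau)^2\sqrt{\tau\alpha(1-\alpha)}}{10(1+2\kappa)\sqrt n}. \tag{4}$$

Two observations shorten the argument. First, if the gap has not increased, it suffices to verify the neighborhood inequality with the old gap on both sides. Second, the centering term and both nonlinear terms are bounded by multiples of a single number, and these bounds control both the gap and the centrality.

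The first observation develops an idea of Ai and Zhang [1], who rescale the target in this way for the linear part of the new complementarity product. We apply it to the whole product, after the nonlinear terms have been absorbed. The order of the ratio between the step lengths is also theirs. Linear dependence on $\kappa$ in this neighborhood is due, for other algorithms, to Potra [11].

Section 2 recalls the neighborhood. Section 3 states the algorithm and contains the whole proof. Section 4 compares the analysis with that of [4], and Section 5 concludes.

Throughout, $e$ is the all-ones vector and $\|\cdot\|$ is the Euclidean norm. Products, quotients, square roots and inequalities of vectors are componentwise. We write $y^+=\max\{y,0\}$ and $y^-=\min\{y,0\}$. Note that $y\le z$ implies $\|y^+\|\le\|z^+\|\le\|z\|$.

## 2. The Central Path and Wide Neighborhood

Let

$$\mathcal F^0=\{(x,s): s=Mx+q,\ x>0,\ s>0\},$$

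and associate with a point $(x,s)$ its normalized gap $\mu=x^Ts/n$. The central path consists of the points of $\mathcal F^0$ with $xs=\mu e$. For $\alpha,\tau\in(0,1)$, the Ai–Zhang neighborhood of this path is

$$\mathcal N=\big\{(x,s)\in\mathcal F^0:\ \|(\tau\mu e-xs)^+\|\le\alpha\tau\mu\big\}. \tag{5}$$

This is the set denoted by $\widetilde{\mathcal N}^-_\tau(\alpha)$ in [4]. It is wide in the sense that it contains every point of $\mathcal F^0$ with $xs\ge\tau\mu e$.

No component of a vector exceeds its norm. Hence, for $w\in R^n$ and $\nu\ge0$,

$$\|(\tau\nu e-w)^+\|\le\alpha\tau\nu\quad\Longrightarrow\quad w\ge(1-\alpha)\tau\nu e. \tag{6}$$

## 3. The Large Update Path-Following Algorithm

At a point $(x,s)\in\mathcal N$, the algorithm of [4] solves the Newton system

$$Mu-v=0,\qquad su+xv=a \tag{7}$$

for three right-hand sides. The solutions $(u,v)$ are denoted by

$$\begin{aligned}
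(\Delta x_-,\Delta s_-)&\quad\text{for } a=(\tau\mu e-xs)^-,\\
(\Delta x_+,\Delta s_+)&\quad\text{for } a=(\tau\mu e-xs)^+,\\
(\Delta x^c,\Delta s^c)&\quad\text{for } a=-\Delta x_-\Delta s_-.
\end{aligned} \tag{8}$$

For $\theta=(\theta_1,\theta_2)$, put

$$(\Delta x(\theta),\Delta s(\theta))=\theta_1(\Delta x_-,\Delta s_-)+\theta_2(\Delta x_+,\Delta s_+)+\theta_1^2(\Delta x^c,\Delta s^c).$$

The trial point is $(x(\theta),s(\theta))=(x+\Delta x(\theta),\,s+\Delta s(\theta))$, and its normalized gap is $\mu(\theta)$. It always satisfies $s(\theta)=Mx(\theta)+q$. The step lengths are found by the plane search

$$\min_{\theta\in\overline\Theta}\ \mu(\theta),\qquad \Theta=\{\theta\in[0,1]^2:(x(\theta),s(\theta))\in\mathcal N\}. \tag{9}$$

This is the rule [4, (11)] used in the proof of [4, Theorem 3.9]. We write it with the closure $\overline\Theta$ so that the minimum always exists. The proof of Theorem 3.4 shows that this matters only if the minimum is zero. In that case the step ends at an exact solution, and nearby steps in $\Theta$ give points of $\mathcal N$ with arbitrarily small gap.

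> **Input:** $\epsilon>0$, parameters $\alpha,\tau\in(0,1)$, and $(x^0,s^0)\in\mathcal N$. Set $k=0$.
>
> **While** $(x^k)^Ts^k>\epsilon$:
> 1. Compute the directions (8) at $(x^k,s^k)$.
> 2. Let $\theta^k$ solve (9).
> 3. Set $(x^{k+1},s^{k+1})=(x(\theta^k),s(\theta^k))$ and increase $k$ by one.

*Figure 1: The second-order corrector algorithm of [4].*

We begin with two elementary lemmas. The first is a standard estimate (see [2, 3, 5] for versions of it), which we prove for completeness.

**Lemma 3.1.** *Let $M$ be a $P_*(\kappa)$-matrix and let $x,s>0$. For every $a\in R^n$, the system (7) has a unique solution, and*

$$\|uv\|\le\Big(\kappa+\frac12\Big)\Big\|\frac a{\sqrt{xs}}\Big\|^2.$$

*Proof.* Any solution satisfies $a_i^2=(s_iu_i+x_iv_i)^2\ge4x_is_iu_iv_i$. So the sum $P$ of the positive components of $uv$ is at most $\frac14\|a/\sqrt{xs}\|^2$. By (2),

$$\|uv\|\le\sum_i|u_iv_i|\le P+(1+4\kappa)P,$$

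which gives the estimate. If $a=0$, then $uv=0$, and $su+xv=0$ forces $u=v=0$. Thus the square system (7) is nonsingular. □

The second lemma lets us test a new point against the old target.

**Lemma 3.2.** *Let $(x,s)\in\mathcal F^0$ have normalized gap $\mu$. If $\|(\tau\nu e-xs)^+\|\le\alpha\tau\nu$ for some $\nu\ge\mu$, then $(x,s)\in\mathcal N$.*

*Proof.* Since $xs/\mu\ge xs/\nu$, we have $\|(\tau e-xs/\mu)^+\|\le\|(\tau e-xs/\nu)^+\|\le\alpha\tau$. □

We now exhibit a segment of good steps. Define

$$\sigma=(1-\tau)\sqrt{\tau\alpha(1-\alpha)},\qquad \bar t=\frac{\sigma}{5(1+2\kappa)},\qquad \theta(t)=\Big(\frac t{\sqrt n},\ \frac{\sigma t}{2\alpha\tau}\Big).$$

From $\alpha,\tau\in(0,1)$ and $\alpha(1-\alpha)\le\frac14$ we get

$$\sigma\le\sqrt{(1-\alpha)\tau},\qquad \sigma\le\frac{1-\tau}2. \tag{10}$$

For $0\le t\le\bar t$ we have $\theta(t)\in[0,1]^2$, because $t\le\sigma/5$ and $\sigma^2\le\alpha\tau$.

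**Lemma 3.3.** *Let $M$ be a $P_*(\kappa)$-matrix, let $(x,s)\in\mathcal N$, and let $\theta=\theta(t)$ with $0\le t\le\bar t$. Then $(x(\theta),s(\theta))\in\mathcal N$ and*

$$\mu(\theta)\le\Big(1-\frac{(1-\tau)t}{2\sqrt n}\Big)\mu. \tag{11}$$

*Proof.* Put

$$p=(\tau\mu e-xs)^+,\quad m=(xs-\tau\mu e)^+,\quad g=\theta_1^2\Delta x_-\Delta s_-,\quad h=\Delta x(\theta)\Delta s(\theta).$$

Then $\tau\mu e-xs=p-m$, $\ \|p\|\le\alpha\tau\mu$ and $0\le m\le xs$. By linearity, $(\Delta x(\theta),\Delta s(\theta))$ solves (7) with $a=-\theta_1m+\theta_2p-g$. Therefore

$$x(\theta)s(\theta)=xs-\theta_1m+\theta_2p-g+h. \tag{12}$$

Let $\eta=\sigma t\mu/10$. The choice of $\theta_2$ gives $\theta_2\alpha\tau\mu=5\eta$, and $t\le\bar t$ gives $(\kappa+\frac12)t^2\mu\le\eta$. We claim that

$$\|\theta_2p\|\le5\eta,\qquad\|g\|\le\eta,\qquad\|h\|\le4\eta. \tag{13}$$

The first bound is immediate. Since $\|\theta_1m/\sqrt{xs}\|\le\theta_1\|\sqrt{xs}\|=t\sqrt\mu$, the second follows from Lemma 3.1 applied to $\theta_1(\Delta x_-,\Delta s_-)$. These two bounds, with (6) and (10), yield

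$$\Big\|\frac a{\sqrt{xs}}\Big\|\le t\sqrt\mu+\frac{6\eta}{\sqrt{(1-\alpha)\tau\mu}}\le2t\sqrt\mu,$$

and Lemma 3.1 gives the third.

*The gap.* We have $e^Tm\ge e^T(m-p)=(1-\tau)n\mu$. Averaging the components of (12), and using (13) and the Cauchy–Schwarz inequality, we obtain

$$\mu(\theta)\le\mu-\theta_1(1-\tau)\mu+\frac{10\eta}{\sqrt n}=\Big(1-\frac{(1-\tau-\sigma)t}{\sqrt n}\Big)\mu.$$

By (10), this proves (11).

*The neighborhood.* By (12),

$$\tau\mu e-x(\theta)s(\theta)=(1-\theta_2)p-(1-\theta_1)m+g-h\le(1-\theta_2)p+g-h.$$

Hence, by (13),

$$\big\|(\tau\mu e-x(\theta)s(\theta))^+\big\|\le(1-\theta_2)\alpha\tau\mu+5\eta=\alpha\tau\mu. \tag{14}$$

By (6), it follows that $x(\theta(t))s(\theta(t))>0$ for every $t\in[0,\bar t]$. The components of $x(\theta(t))$ and $s(\theta(t))$ are continuous in $t$, are positive at $t=0$, and never vanish on this interval, so they stay positive. Thus $(x(\theta),s(\theta))\in\mathcal F^0$. By (11) and (14), Lemma 3.2 applies to this point with $\nu=\mu$. □

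**Theorem 3.4.** *Let $M$ be a $P_*(\kappa)$-matrix, let $\alpha,\tau\in(0,1)$, and let $(x^0,s^0)\in\mathcal N$. Then the algorithm in Figure 1 is well defined. Every iterate lies in $\mathcal N$, except that the last may be an exact solution of (1). The normalized gaps $\mu_k=(x^k)^Ts^k/n$ satisfy*

$$\mu_{k+1}\le(1-\delta)\mu_k$$

*at every iteration, with $\delta$ as in (4). In particular, (3) holds.*

*Proof.* Suppose that $(x^k,s^k)\in\mathcal N$. The directions exist by Lemma 3.1. The set $\overline\Theta$ is compact and contains $\theta(\bar t)$ by Lemma 3.3. So (9) has a solution, and (11) gives

$$\mu_{k+1}\le\mu(\theta(\bar t))\le(1-\delta)\mu_k.$$

The new iterate is a limit of points of $\mathcal N$. It is therefore nonnegative, and it satisfies $s=Mx+q$ and the inequality in (5). If $\mu_{k+1}=0$, it solves (1). Otherwise it is positive by (6), and so lies in $\mathcal N$.

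Finally, the numerator in (4) is at least the numerator in (3), and $10(1+2\kappa)<4(5\sqrt2\kappa+4)$. Hence $\delta>\delta_0$. □

**Corollary 3.5.** *Under the assumptions of Theorem 3.4, let $L=\log((x^0)^Ts^0/\epsilon)>0$. The algorithm stops after at most $\lceil L/\delta\rceil$ iterations. For fixed $\alpha$ and $\tau$, its iteration complexity is thus*

$$O\big((1+\kappa)\sqrt n\,L\big).$$

*Proof.* Theorem 3.4 gives $\mu_k\le\exp(-k\delta)\mu_0$. □

**Remark 3.6.** The ray $t\mapsto\theta(t)$ does not depend on $\kappa$, so (9) can be replaced by backtracking without knowledge of $\kappa$. Try $t=1,\frac12,\frac14,\dots$ until $\theta(t)\in\Theta$ and (11) holds. By Lemma 3.3, the accepted value exceeds $\bar t/2$. All iterates then lie in $\mathcal N$, and $\mu_{k+1}\le(1-\delta/2)\mu_k$.

**Remark 3.7.** If the corrector direction is omitted, the same proof works with $g=0$. It therefore also gives the bound $O((1+\kappa)\sqrt nL)$ for the first-order Ai–Zhang method with plane search applied to (1). Bounds of this order are due to [1] for $\kappa=0$ and to [11] in general.

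## 4. Comparison with the Earlier Analysis

The algorithm is unchanged, so we report no new experiments and refer to [4, Section 4] for its practical behavior. Table 1 shows what replaces each part of the earlier proof.

*Table 1*

| Part of the proof in [4] | Counterpart here |
|---|---|
| Positivity of the new point (Lemmas 3.1–3.3) | The usual continuity argument, applied to (14) |
| Norm bounds and two-sided inner product bounds (Lemmas 3.4, 3.5) | Norm bounds only: Lemma 3.1 and (13) |
| Upper estimate of $\mu(\theta)$ (Lemma 3.6, proof of Theorem 3.9) | The average of (12) |
| Lower estimate of $\mu(\theta)$ (Lemma 3.6) | Not needed |
| Distance from the new target $\tau\mu(\theta)e$ (Lemmas 3.7, 3.8) | Inequality (14) and Lemma 3.2 |

The last two rows account for most of the saving. In [4], both the target $\tau\mu(\theta)e$ and the tolerance $\alpha\tau\mu(\theta)$ move with the step, so the nonlinear terms enter both sides of the neighborhood inequality. In (14) the target and the tolerance are fixed. The centering step frees $5\eta$ of the tolerance, and the nonlinear terms use at most $\eta+4\eta$.

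The better dependence on $\kappa$ comes from the order of the estimates in (13). We bound the corrector's right-hand side by $\|g\|\le\eta$ before applying Lemma 3.1 to the combined direction. In [4], the factor $\frac1{\sqrt8}+\kappa$ from the corrector is carried into that second application, where it is squared and multiplied by another such factor. This produces $(1+\kappa)^3$.

## 5. Conclusion

For a starting point in the Ai–Zhang neighborhood, the convergence theorem of Kheirfam and Chitsaz follows from one estimate for the Newton system, the identity (12), and the monotonicity in Lemma 3.2. The same argument lowers the iteration bound of their algorithm from $O((1+\kappa)^3\sqrt nL)$ to $O((1+\kappa)\sqrt nL)$ and removes the restriction $\tau\le\frac12$. We have not tried to optimize the constants.
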